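# NORMAL AND NON-NORMAL LIMITS FOR THE $L_p$ ERROR OF KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye and Györfi asked for the asymptotic distribution of the $L_1$ distance between a kernel density estimator and the true density. We treat this problem on the line, for bounded compactly supported kernels and bandwidths with $h\to0$ and $nh\to\infty$. For every density, $\sqrt n$ times the centered error approaches a normal law with an explicit variance, which depends on $n$ and may tend to zero. For nonnegative even kernels we then ask when the error, standardized by its own variance, is asymptotically normal. No bandwidth sequence achieves this for all densities. It is achieved for all bounded densities if and only if $nh=O(\log n)$. When $h\asymp n^{-1/5}$, it holds for all densities of Hölder order above $3/2$ and, for smooth kernels, can fail at every order below $3/2$. At the same bandwidth, the $p$th power of the $L_p$ error is asymptotically normal for all bounded densities if $|p-2|<1/4$, but not if $|p-2|>1/4$.

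## 1. Introduction

We begin with a theorem of Giné, Mason and Zaitsev (2003). Let $X_1,X_2,\dots$ be i.i.d. with density $f$ and law $P$ on $\mathbb R$. Write $K_h=h^{-1}K(\cdot/h)$ and

$$f_n(y)=\frac1n\sum_{i=1}^nK_h(y-X_i),\qquad h=h_n,$$

where

$(K.i)$ $K$ is bounded, vanishes outside $[-1/2,1/2]$ and has integral 1.

Their theorem says that if $h\to0$ and $nh^2\to\infty$, then for *every* density

$$\sqrt n\,\big(\|f_n-Ef_n\|_1-E\|f_n-Ef_n\|_1\big)\to_d N(0,v(K)). \tag{1}$$

Mason (2009) used the same method to find the exact first order behavior of $\|f_n-Ef_n\|_p$, again without smoothness assumptions.

The loss that one actually incurs, however, is the distance from $f_n$ to $f$. In his Remark 4, Mason passes from $Ef_n$ to $f$ by assuming enough smoothness, and a small enough bandwidth, to make the bias negligible. The central limit theorems of Csörgő and Horváth (1988) and Horváth (1991) also rest on regularity of $f$. Devroye and Györfi (1985) had asked for the asymptotic distribution of $\|f_n-f\|_1$. In view of (1), one may wonder whether any regularity is needed for this, and if so, how much.

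In all asymptotic statements we assume

$$h_n\to0\quad\text{and}\quad nh_n\to\infty. \tag{h}$$

For several results we add

$(K.ii)$ $K$ is nonnegative and even.

For $1\le p<\infty$ put

$$J_{n,p}=\|f_n-f\|_p^p,\qquad S_{n,p}=\frac{J_{n,p}-EJ_{n,p}}{\sqrt{\operatorname{Var}J_{n,p}}}.$$

Let $Z$ be standard normal and let $d_W$ be the Wasserstein distance of order 1. Let $W$ be the centered stationary Gaussian process with covariance $\int K(t)K(t+u)\,dt$. We write $Y_p$ for the variable $\int_0^1|W(t)|^{p\wedge2}dt$, standardized to have mean 0 and variance 1. It is bounded below, so it is not normal.

Our first aim is a normal approximation at the scale $n^{-1/2}$ that holds for every density and includes the bias. Its error bound remains useful when the variance is far smaller than $1/n$.

Our second aim is to determine when $S_{n,p}\to_dZ$. The obstruction is easy to describe. Suppose that $f$ oscillates by $\pm A$ on a scale much finer than $h$. A random deviation $u$ of the estimator then costs on average $\frac12(|u+A|+|u-A|)=\max(|u|,A)$, which does not depend on $u$ as long as $|u|\le A$. Oscillation can therefore suppress the randomness of the loss everywhere except in one window of length $h$, and that window produces the limit $Y_1$. We find the thresholds at which this becomes possible.

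Section 2 contains the results and their proofs. Section 3 compares them with earlier work and lists the cases that we leave open.

## 2. Main results and proofs

Set

$$\omega=\max\Big\{\sup_xP([x,x+h]),\ \frac{\log n}n\Big\},\qquad\lambda=n\omega,\qquad\sigma=(nh)^{-1/2}.$$

Under (h) we have $\omega\to0$ for every density.

**Theorem 1.** *Assume $(K.i)$. Let $f$ be any density, $g\in L_1(\mathbb R)$, $h>0$ and $n\ge3$. Put $T_n=\sqrt n(\|f_n-g\|_1-E\|f_n-g\|_1)$ and $v_n=\operatorname{Var}T_n$. Then*

$$d_W(T_n,\sqrt{v_n}Z)\le C\Big(\sqrt\omega+\min\{n^{-1/4},(\omega v_n)^{1/4}\}\Big), \tag{2}$$

*where $C$ depends only on $\|K\|_1$. In particular, $T_n/\sqrt{v_n}\to_dZ$ whenever $v_n/\omega\to\infty$.*

**Corollary 1.** *Assume $(K.i)$ and (h). Let $f$ be any density, let $g=g_n\in L_1(\mathbb R)$, and put $m_n=\sqrt{nh}\,(Ef_n-g)$. Then $d_W(T_n,\sqrt{v_n}Z)\to0$, and*

$$\begin{aligned}v_n={}&\int_{\mathbb R}\int_{-1}^1\operatorname{cov}\Big(\big|m_n(y)+\sqrt{f(y)}\,W(0)\big|,\ \big|m_n(y+hu)+\sqrt{f(y)}\,W(u)\big|\Big)\,du\,dy\\&-\Big(\int_{\mathbb R}f(y)\,E\operatorname{sgn}\big(m_n(y)+\sqrt{f(y)}\,W(0)\big)\,dy\Big)^2+o(1).\end{aligned} \tag{3}$$

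With $g=f$, this describes the $L_1$ error at the scale $n^{-1/2}$ for all densities. The remaining theorems concern the standardized error.

**Theorem 2.** *Assume $(K.i)$, $(K.ii)$ and (h).*

(a) *For every $f$ in a dense $G_\delta$ subset of the space of all densities with the $L_1$ metric, $S_{n,1}\to_dY_1$ along a subsequence.*

(b) *$S_{n,1}\to_dZ$ for every bounded density if and only if $nh_n=O(\log n)$. When this condition fails, there is a continuous compactly supported density for which $S_{n,1}\to_dY_1$ along a subsequence.*

For $0<\beta\le1$, let $\mathcal H^\beta$ be the space of bounded functions that satisfy a Hölder condition of order $\beta$ on $\mathbb R$. For $1<\beta\le2$, let it be the space of bounded functions with derivative in $\mathcal H^{\beta-1}$. Put

$$\gamma=\beta\wedge1,\qquad\kappa=1+2\beta+\gamma=\min(1+3\beta,\ 2+2\beta).$$

**Theorem 3.** *Assume $(K.i)$, $(K.ii)$ and (h).*

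(a) *If $0<\beta<2$ and $nh^\kappa\to0$, or if $\beta=2$, then $S_{n,1}\to_dZ$ for every density in $\mathcal H^\beta$.*

(b) *If $0<\beta<2$, $K\in C^\infty(\mathbb R)$ and $h\asymp n^{-a}$ with $0<a<1/\kappa$, then there is a compactly supported density in $\mathcal H^\beta$ for which $S_{n,1}\to_dY_1$ along a subsequence.*

**Theorem 4.** *Assume $(K.i)$ and $(K.ii)$. Let $1<p<\infty$ and $h\asymp n^{-a}$ with $0<a<1$.*

(a) *If $|p-2|<a/(1-a)$, then $S_{n,p}\to_dZ$ for every bounded density.*

(b) *If $|p-2|>a/(1-a)$ and $a\ge1/5$, then there is a bounded continuous density for which $S_{n,p}\to_dY_p$ along a subsequence.*

For $a=1/5$ the critical values are $\beta=3/2$ in Theorem 3, and $p=7/4$ and $p=9/4$ in Theorem 4.

The proofs use two known facts. For a function $F$ of a finite point configuration $\xi$, write $D_xF(\xi)=F(\xi+\delta_x)-F(\xi)$. Let $\xi_m=\sum_{i\le m}\delta_{X_i}$, and let $N$ be an independent Poisson variable with mean $n$. Then $\eta=\xi_N$ is a Poisson process with intensity $\mu=nP$. Functionals written without an argument are evaluated at $\eta$.

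**Fact 1.** *Let $DG$ be bounded and let $V=\operatorname{Var}G(\eta)$.*

(i) *(Mecke's formula.) $E\int_B\varphi(\eta+\delta_x)\,\mu(dx)=E[\varphi(\eta)\eta(B)]$ whenever either side converges absolutely.*

(ii) *We have*

$$\int(ED_xG)^2d\mu+\frac12\iint(ED_xD_{x'}G)^2d\mu\,d\mu\le V\le E\int(D_xG)^2d\mu.$$

(iii) *Form $\eta_t$ by keeping each point of $\eta$ with probability $t$ and adding an independent Poisson process of intensity $(1-t)\mu$. Put $\widetilde D_x=\int_0^1E[D_xG(\eta_t)\mid\eta]\,dt$ and $\Gamma=\int D_xG\,\widetilde D_x\,d\mu$. Then $E\int\widetilde D_x^2\,d\mu\le V$ and, if $V>0$,*

$$d_W\Big(\frac{G-EG}{\sqrt V},Z\Big)\le\frac{\sqrt{\operatorname{Var}\Gamma}}V+\frac1{V^{3/2}}E\int(D_xG)^2|\widetilde D_x|\,d\mu.$$

(For (i) and (ii) see Last and Penrose (2018), Chapters 4 and 18. The last bound is Theorem 3.1 of Peccati, Solé, Taqqu and Utzet (2010), written with the Mehler formula of Last, Peccati and Schulte (2016). The first inequality in (iii) holds because the $k$th chaos of $G$ contributes $1/k$ times its variance to the left side.)

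**Fact 2.** (Efron and Stein (1981).) $\operatorname{Var}F(\xi_n)\le nE\big(D_{X_n}F(\xi_{n-1})\big)^2$.

### 2.1. Proofs of Theorem 1 and Corollary 1

**Proposition 1.** *Let $n\ge3$. Suppose that $D_xF(\xi)=\ell(x)+r(x,\xi)$, where $|\ell|\le\sqrt\lambda$, $|r|\le1$, and $r(x,\xi)$ depends on $\xi$ only through its points in $[x-h,x+h]$. Put*

$$\alpha=\int ED_xF\,dP,\qquad G(\xi)=F(\xi)-\alpha\,\xi(\mathbb R),\qquad V=\operatorname{Var}G(\eta).$$

*Then, with an absolute constant $C$,*

$$\big|\sqrt{\operatorname{Var}F(\xi_n)}-\sqrt V\big|+d_W\big(F(\xi_n)-EF(\xi_n),\sqrt VZ\big)\le C\big(\sqrt\lambda+(\lambda V)^{1/4}\big). \tag{4}$$

*If $\ell=0$, then $(\lambda V)^{1/4}$ may be replaced by $n^{1/4}$.*

Thus the standardized $F(\xi_n)$ is asymptotically normal as soon as $V/\lambda\to\infty$.

**Proof.** Let $Q_k=[kh,(k+1)h)$ and $B_k=Q_{k-1}\cup Q_k\cup Q_{k+1}$. Define

$$G_k=E[G\mid\eta|_{B_k}]-EG,\qquad V_k=EG_k^2,\qquad u(x)=ED_xG.$$

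The $G_k$ with $k$ in one residue class modulo 3 are projections of $G$ on mutually orthogonal subspaces. Together with Fact 1(ii), this gives

$$\sum_kV_k\le3V,\qquad\int u^2d\mu\le V. \tag{5}$$

The assumptions give $|DG|\le4\sqrt\lambda$ and $|D_xG-u(x)|\le2$. They also give $D_xG=D_xG_k$ for $x\in Q_k$.

**Step 1.** We bound $\mathcal E=E\int(D_xG)^2d\mu$ in terms of $V$. Let $N_k=\eta(B_k)$, whose mean is at most $3\lambda$. By Mecke's formula,

$$\mathcal E\le2\sum_kE\big[G_k^2(N_k+EN_k)\big].$$

The events $\{N_k\le20\lambda\}$ contribute at most $C\lambda V$. Comparison with an independent copy shows that $|G_k|\le4\sqrt\lambda(N_k+EN_k)$. Hence the remaining part of the $k$th term is at most

$$C\lambda E\big[N_k^31\{N_k>20\lambda\}\big]\le C\lambda\,\mu(B_k)\,e^{-10\lambda}Ee^{N_k}\le C\lambda\,\mu(B_k)\,e^{-4\lambda}.$$

Since $\sum\mu(B_k)=3n$ and $\lambda\ge\log n$, we obtain

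$$\mathcal E\le C(\lambda V+1). \tag{6}$$

We also have $\mathcal E\le V+4n$ by (5), and $V\le\mathcal E\le16\lambda n$. If $V\le n$, take the geometric mean of (6) and $\mathcal E\le5n$. If $V>n$, use $\mathcal E\le5V\le20\sqrt{\lambda nV}$. In both cases

$$\mathcal E/\sqrt n\le C(\sqrt{\lambda V}+1). \tag{7}$$

When $\ell=0$ we have in addition $\mathcal E\le4n$.

**Step 2.** We prove the normal approximation for the Poisson process. The variable $\widetilde D_x$ depends only on the points in $[x-h,x+h]$, and $|\widetilde D_x-u(x)|\le2$. Therefore

$$|D_xG\,\widetilde D_x-u(x)^2|\le2(|\widetilde D_x|+|u(x)|).$$

Let $\Gamma_k$ be the part of the integral $\Gamma$ over $Q_k$. The variables $\Gamma_j$ and $\Gamma_k$ are independent if $|j-k|\ge3$. Since $\mu(Q_k)\le\lambda$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\Gamma\le5\sum_k\operatorname{Var}\Gamma_k\le40\lambda\,E\int(\widetilde D_x^2+u^2)\,d\mu\le80\lambda V.$$

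Next, $(D_xG)^2\le2|D_xG|+4\sqrt\lambda\,|u(x)|$. For $V\ge1$, it follows from (5) and (6) that

$$E\int(D_xG)^2|\widetilde D_x|\,d\mu\le(2\sqrt{\mathcal E}+4\sqrt{\lambda V})\sqrt V\le C\sqrt\lambda\,V.$$

Fact 1(iii) now yields

$$d_W(G-EG,\sqrt VZ)\le C\sqrt\lambda. \tag{8}$$

For $V<1$ this bound is trivial.

**Step 3.** We return to a fixed sample size. Put $M_j(\xi)=\int(D_xG(\xi))^jdP(x)$ for $j=1,2$, and let $I_N=\{m:N\wedge n\le m<N\vee n\}$. Up to sign, $G(\xi_N)-G(\xi_n)$ is the sum of $D_{X_{m+1}}G(\xi_m)$ over $m\in I_N$. Each summand is its conditional mean $M_1(\xi_m)$ plus a martingale difference. Hence

$$E\big[(G(\xi_N)-G(\xi_n))^2\mid N\big]\le2\sum_{m\in I_N}EM_2(\xi_m)+2|N-n|\sum_{m\in I_N}EM_1(\xi_m)^2.$$

The event $\{m\in I_N\}$ is $\{N>m\}$ if $m\ge n$, and $\{N\le m\}$ if $m<n$. In either case

$$E\big[|N-n|1\{m\in I_N\}\big]=n\Pr\{N=m\},\qquad\Pr\{m\in I_N\}\le\frac{\Pr\{N=m\}}{\Pr\{N=n\}}\le3\sqrt n\Pr\{N=m\}.$$

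The identity follows from $j\Pr\{N=j\}=n\Pr\{N=j-1\}$. The inequalities follow from log-concavity of the Poisson weights and Stirling's formula. Averaging over $N$, we get

$$E(G(\xi_N)-G(\xi_n))^2\le6\mathcal E/\sqrt n+2nEM_1(\eta)^2.$$

By the choice of $\alpha$, $EM_1(\eta)=0$. The part of $M_1(\eta)$ over $Q_k$ depends only on $\eta|_{B_k}$ and lies within $2P(Q_k)$ of its mean. So $EM_1(\eta)^2\le20\sum P(Q_k)^2\le20\omega$, and

$$E(G(\xi_N)-G(\xi_n))^2\le6\mathcal E/\sqrt n+40\lambda. \tag{9}$$

Since $G(\xi_n)-F(\xi_n)$ is constant, (7)–(9) imply (4). When $\ell=0$, use $\mathcal E\le4n$ in (9). □

**Proof of Theorem 1.** Take

$$U(y)=\sum_{x\in\xi}K_h(y-x)-ng(y),\qquad F(\xi)=\int|U(y)|\,dy. \tag{10}$$

Then $F(\xi_n)=n\|f_n-g\|_1$ and

$$D_xF=\int K_h(y-x)\int_0^1\operatorname{sgn}\big(U(y)+tK_h(y-x)\big)\,dt\,dy. \tag{11}$$

Proposition 1 applies to $F/\|K\|_1$ with $\ell=0$. By (4), $V\le C(nv_n+\lambda)$. Insert this in (4), use also the version with $n^{1/4}$, and divide by $\sqrt n$. This gives (2). □

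**Remark 1.** Theorem 1 holds on $\mathbb R^d$, with cubes in place of intervals and with $C$ depending also on $d$. Only the numerical constants in the proof change.

**Proof of Corollary 1.** Only (3) needs proof. Let $F$ be as in (10). Mecke's formula gives $\operatorname{cov}(F,N)=n\alpha$, so $V=\operatorname{Var}F-n\alpha^2$. By (4), $v_n-V/n\to0$.

The variable $\widetilde U(y)=\sqrt{h/n}\,U(y)$ has mean $m_n(y)$ and variance

$$\tau_n^2(y)=\int K^2(t)f(y-ht)\,dt.$$

Moreover,

$$n^{-1}\operatorname{Var}F=\int\int_{-1}^1\operatorname{cov}\big(|\widetilde U(y)|,|\widetilde U(y+hu)|\big)\,du\,dy.$$

Let $y$ be a Lebesgue point of $f$. The centered pair $(\widetilde U(y),\widetilde U(y+hu))$ is compound Poisson with jumps $O(\sigma)$. It converges in law, and with its second moments, to $\sqrt{f(y)}(W(0),W(u))$. It can therefore be coupled to converge in mean square.

The functions $|m+\cdot|$ are 1-Lipschitz for all $m$, so the integrand above differs by $o(1)$ from the first integrand in (3). The two integrands are bounded by $\frac12(\tau_n^2(y)+\tau_n^2(y+hu))$ and $\|K\|_2^2f(y)$ respectively. The first bound converges to the second in $L_1(dy\,du)$. Hence the integrals also differ by $o(1)$.

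At a Lebesgue point with $f(y)>0$, the distribution function of the centered $\widetilde U(y)$ converges uniformly. So the expected sign in (11) equals $E\operatorname{sgn}(m_n(y)+\sqrt{f(y)}W(0))+o(1)$, uniformly in $x$ and $t$. Since $K_h*f\to f$ and $|K_h|*f\to\|K\|_1f$ in $L_1$, the number $\alpha$ equals the last integral in (3) up to $o(1)$. □

### 2.2. Proofs of the central limit theorems

From now on $(K.i)$, $(K.ii)$ and (h) are in force, and $b=K_h*f-f$ denotes the bias. Constants may depend on anything that is held fixed as $n\to\infty$. In each case we show that $V/\lambda\to\infty$. In Cases 1 and 2, $F$ is given by (10) with $g=f$.

**Case 1. Sufficiency in Theorem 2(b).** Put $e_n=EF/n$. Then $e_n\le EJ_{n,1}+n^{-1/2}\to0$, by the consistency theorem in Chapter 3 of Devroye and Györfi (1985).

Fix $k$, and let $E_t$ denote expectation when the intensity on $Q_k$ is multiplied by $1+t$, where $|t|<1$. The likelihood ratio has variance $e^{t^2\mu(Q_k)}-1$. Hence

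$$|E_tG-EG|\le|t|\sqrt{V_k\,\mu(Q_k)}\;e^{t^2\lambda/2}.$$

The law of $U(y)$ is unchanged for $y\notin B_k$, and $E_t|U|+E_{-t}|U|\ge E_tU-E_{-t}U$. It follows that

$$E_tG+E_{-t}G-2EG\ge2t\mu(Q_k)-2\int_{B_k}E|U|.$$

Take $t=6e_n$ and sum over $k$. By (5), $tn\le2t\sqrt{3Vn}\,e^{t^2\lambda/2}$. Thus for large $n$

$$V\ge\frac n{12}\exp(-36\lambda e_n^2). \tag{12}$$

If $f$ is bounded and $nh=O(\log n)$, then $\lambda=O(\log n)$ and $V\ge n^{1-o(1)}$. So $V/\lambda\to\infty$. □

**Case 2. Theorem 3(a).** The next lemma shows that a small variance forces the bias to avoid zero and to have a nearly constant average sign.

**Lemma 1.** *Let $f$ be continuous, let $I$ be a compact interval in $\{f>0\}$, and put $\Delta=\sqrt{V/n}$. For large $n$,*

$$\operatorname{Leb}\{y\in I:|b(y)|\le\sigma\}\le C\Delta, \tag{13}$$

$$\int_I|K_h*\operatorname{sgn}b-\alpha|\le C(\Delta+\sigma). \tag{14}$$

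**Proof.** Let $I'$ be the union of the cells $Q_k$ contained in a fixed, slightly larger compact interval in $\{f>0\}$. Let $E'$ denote expectation under the intensity $(1+\sigma)\mu$. For $Q_k\subset I'$, Mecke's formula gives

$$(1+\sigma)\int_{Q_k}E'D_xG\,d\mu=E'\big[G_k\big(\eta(Q_k)-(1+\sigma)\mu(Q_k)\big)\big].$$

The likelihood ratio on $B_k$ has a bounded fourth moment, because $\sigma^2\mu(B_k)\le C$. By Hölder's inequality the right side is $O(\sqrt{nhV_k})$. The same bound holds for $\int_{Q_k}ED_xG\,d\mu$. Summing over the $O(1/h)$ cells and using (5), we get

$$\int_{I'}(E'D_xF-ED_xF)\,dP\le C\Delta.$$

By (11), $ED_xF=\int K_h(y-x)q(x,y)\,dy$, where $q$ is the expectation of the inner integral. Define $q'$ in the same way under $E'$. Since $K\ge0$, we have $q'\ge q$. Since $f$ is bounded below on $I'$,

$$\int_{I'}\int K_h(y-x)(q'-q)\,dy\,dx\le C\Delta. \tag{15}$$

The variable $U(y)/n$ is compound Poisson with jumps $O(\sigma^2)$, mean $b(y)$ and standard deviation $\sigma\tau_n(y)$. Here $\tau_n\asymp1$ near $I'$. Under $E'$ the mean increases by $\sigma K_h*f(y)$ and the variance is multiplied by $1+\sigma$. The Berry–Esseen theorem gives, uniformly,

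$$q=2\Phi(z)-1+O(\sigma),\qquad q'=2\Phi(z+z_0)-1+O(\sigma),$$

where $\Phi$ is the normal distribution function, $z=b/(\sigma\tau_n)$ and $z_0=K_h*f/\tau_n\asymp1$.

By log-concavity, $\Phi(z+z_0)-\Phi(z)\ge c\,\Phi(-|z|)$. So $q'-q\ge c$ wherever $|b|\le\sigma$, and (15) gives (13). The same inequality shows that $|q-\operatorname{sgn}b|\le C(q'-q+\sigma)$. Finally, $\int_I|ED_xF-\alpha|\,dx\le C\Delta$ by (5). Combining these two bounds with (15) proves (14). □

Now let $f\in\mathcal H^\beta$, and let $\Omega$ be a component of $\{f>0\}$. If $\beta>1$, then $f$ is neither convex nor concave on $\Omega$. Indeed, $f$ tends to zero at both ends of $\Omega$. This excludes convexity, and it excludes concavity if $\Omega$ is unbounded. If $\Omega$ is bounded, then $f'$ vanishes at both ends, which again excludes concavity.

Suppose first that $\beta<2$, so that $nh^\kappa\to0$. This condition is equivalent to

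$$h^{\beta+\gamma/2}=o(\sigma). \tag{16}$$

Assume that $V=O(\lambda)$ along a subsequence. By Case 1, eventually $nh\ge\log n$ along it. Hence $\Delta=O(\sqrt h)$.

Since $K$ is even,

$$|b|\le Ch^\beta,\qquad|b(y)-b(y')|\le Ch^{\beta-\gamma}|y-y'|^\gamma.$$

A cell that contains a zero of $b$ therefore contains an interval of length $ch\min\{1,(\sigma/h^\beta)^{1/\gamma}\}$ on which $|b|\le\sigma$. By (16), this length is of larger order than $h^{3/2}$. By (13), a compact interval $I\subset\Omega$ contains only $o(1/h)$ such cells.

It follows that $|K_h*\operatorname{sgn}b|=1$ on $I$, apart from a set of measure $o(1)$. Then (14) gives $1-|\alpha|=O(\sqrt h+\sigma)$. Pass to a subsequence on which $\alpha$ has a constant sign $\varepsilon$. Applying (14) and (13) once more, we find that $\varepsilon b>\sigma$ on any compact subinterval of $\Omega$, apart from a set of measure $O(\sqrt h+\sigma)$.

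Let $\chi\in C_c^\infty(\Omega)$ be nonnegative with integral 1. By (16),

$$\varepsilon\int b\chi\ge\sigma-C(\sigma+h^\beta)(\sqrt h+\sigma)=\sigma(1-o(1)).$$

On the other hand, with $k_2=\frac12\int t^2K(t)\,dt$,

$$\int b\chi=\int f\,(K_h*\chi-\chi)=h^2\Big(k_2\int f\chi''+o(1)\Big).$$

If $\beta\le1$, then $h^2=o(\sigma)$ and the two displays contradict each other. If $\beta>1$, they give $\varepsilon\int f\chi''\ge0$ for all such $\chi$. Then $\varepsilon f$ is convex on $\Omega$, which we have excluded. Hence $V/\lambda\to\infty$.

Finally let $\beta=2$. Then $b/h^2\to k_2f''$ almost everywhere. On some compact interval $I\subset\Omega$, the function $f''$ takes each sign on a set of positive measure. On these two sets $K_h*\operatorname{sgn}b$ converges in measure to $1$ and to $-1$ respectively. By (14), $\liminf\Delta>0$, and again $V/\lambda\to\infty$. □

**Case 3. Theorem 4(a).** Here $\lambda\asymp nh$. Let $\phi(u)=|u|^p$ and $t=\sigma n^\delta$, where $\delta>0$ is small enough that $t\to0$. Let $\phi_y$ be the $C^1$ function that equals $\phi(b(y)+u)$ for $|u|\le t$ and is affine on each of the two remaining half-lines. It is convex. Since $b$ is bounded,

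$$|\phi_y'(u)-\phi'(b(y))|\le M:=Ct^{(p\wedge2)-1}.$$

Define

$$\zeta(y)=\frac1n\sum_{x\in\xi}K_h(y-x)-K_h*f(y),\qquad F(\xi)=\frac nM\int\phi_y(\zeta(y))\,dy.$$

Proposition 1 applies with $\ell=M^{-1}K_h*\phi'(b)$, because $|\ell|\le C/t=o(\sqrt\lambda)$.

The variable $D_xD_{x'}F$ is $n/M$ times the integral of a second difference of $\phi_y$, with steps $K_h(y-x)/n$ and $K_h(y-x')/n$. The steps are nonnegative and $O(\sigma^2)$, and the second difference is nonnegative. On the event

$$\{\sigma\le|\zeta(y)|\le2\sigma,\ \ \zeta(y)b(y)\ge0\}$$

it is at least $c\sigma^{(p-2)_+}$ times the product of the steps.

Choose $c_0>0$ so that the measure of $\{K_h*f\ge c_0\}$ stays bounded away from zero. On this set $\tau_n\asymp1$, since $(K_h*f)^2\le\|f\|_\infty\tau_n^2$. There the event above has probability at least $c$, by the Berry–Esseen theorem. Consequently

$$\iint ED_xD_{x'}F\,d\mu\,d\mu\ge c\,nM^{-1}\sigma^{(p-2)_+}.$$

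The integrand vanishes outside $\{|x-x'|\le h\}$, a set of $\mu\otimes\mu$ measure $O(n^2h)$. By Fact 1(ii) and the Cauchy–Schwarz inequality,

$$V\ge\frac{c\,\sigma^{2(p-2)_+}}{M^2h}\ge c\,n^{1-2\delta}\sigma^{2|p-2|}.$$

So $V/\lambda\ge c\,n^{a-(1-a)|p-2|-2\delta}$, which tends to infinity for small $\delta$.

It remains to remove the truncation. For $\xi=\xi_n$ we have $|\zeta|\le Cn$ and $\|\zeta\|_1\le2$, and

$$|J_{n,p}-MF(\xi_n)/n|\le Cn^p\int|\zeta|1\{|\zeta|>t\}.$$

Inequality (33) of Mason (2009) gives $E\|\zeta\|_m^m\le C_m\sigma^m$ for bounded $f$ and every $m>2$. The left side above therefore has second moment $O(n^{2p-\delta m})$ for every $m$. This is negligible compared with $M^2V/n^2$. □

### 2.3. Construction of the non-normal limits

Let $H=[-h/2,h/2]$. This window will carry almost all of the variance.

**Lemma 2.** *Let the sample have density $g=g_n$. Suppose that $g/c_n\to1$ uniformly on $[-h,h]$, where $hc_n\to0$ and $nhc_n\to\infty$. Suppose also that $\sup_H|K_h*g-g|=o(\sigma\sqrt{c_n})$. Then*

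$$W_n(t)=\frac{(f_n-g)(ht)}{\sigma\sqrt{c_n}},\qquad|t|\le1/2,$$

*has uniformly bounded moments of every order. For $1\le r\le2$, $\int|W_n|^r$ converges in law, and with all moments, to $\int_0^1|W|^r$.*

**Proof.** The mean of $W_n$ tends to zero uniformly, and its covariance function converges uniformly to that of $W$. Its independent summands are $O((nhc_n)^{-1/2})$. Rosenthal's inequality gives the moment bounds. Lindeberg's theorem gives convergence of the finite-dimensional projections in $L_2[-1/2,1/2]$, and convergence of the covariances and of their traces gives tightness in that space. The functional $\int|\cdot|^r$ is continuous there. □

The next lemma makes precise the averaging described in the introduction. Put

$$\Psi(u,A)=\tfrac12\big(|u+A|^p+|u-A|^p\big).$$

**Lemma 3.** *Fix $n$ and $h$. Let $f$ be a bounded density and let $A$ be measurable with $0\le A\le f$. There are densities $g_j$ with $|g_j-f|\le A$ such that the law of $\|f_n-g_j\|_p^p$ under $g_j$ converges, with all moments, to the law under $f$ of*

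$$\bar J=\int\Psi(f_n-f,A).$$

**Proof.** Let $s_j(y)=\operatorname{sgn}\sin(jy+\theta_j)$. By the intermediate value theorem, $\theta_j$ can be chosen so that $\int As_j=0$. Put $g_j=f+As_j$. We have $s_j\to0$ weak* in $L_\infty$, and

$$|u-As_j|^p=\Psi(u,A)+\tfrac12s_j\big(|u-A|^p-|u+A|^p\big).$$

So $\|f_n-g_j\|_p^p\to\bar J$ boundedly, at every sample point. The product densities of the $g_j$ are at most $2^n$ times that of $f$, and they converge to it weakly in $L_1(\mathbb R^n)$. The assertion follows. □

Let $R$ be the part of the integral $\bar J$ over $H^c$. Let $f_n'$ be $f_n$ with its last summand deleted, and put $u^*=|f_n'-f|+\|K\|_\infty\sigma^2$. The function $\Psi(\cdot,A)$ is even and convex; write $\Psi'$ for its right derivative. Fact 2 and Jensen's inequality give

$$n\operatorname{Var}R\le\int_{H^c}(K_h*f)\,E\Psi'(u^*,A)^2. \tag{17}$$

For $p=1$ the expectation equals $\Pr\{u^*\ge A\}$.

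We pass from perturbations that depend on $n$ to a single density by Baire's theorem. Let $O_m$ be the set of densities in $L_p$ such that, for some $n\ge m$, $\operatorname{Var}J_{n,p}>0$ and $d_W(S_{n,p},Y_p)<1/m$. For fixed $n$ the variable $J_{n,p}$ is bounded, and its law and moments depend continuously on $f\in L_1\cap L_p$. So $O_m$ is open in that topology. Any $f\in\bigcap_mO_m$ has the required subsequential limit.

**Case 1. Theorem 2(a).** It suffices to approximate a continuous compactly supported density $f_0$ by members of $O_m$. After a translation, $f_0$ vanishes near 0. Let $\varphi(t)=\min\{1,(2-|t|)_+\}$. For $L\ge4$ put

$$c_n=\frac1{hL^2},\qquad f=\Big(1-\frac3L\Big)f_0+c_n\,\varphi\Big(\frac\cdot{Lh}\Big),\qquad A=L^{-1/2}f\,1_{H^c}.$$

Then $f$ is a density. Fix $L$ and let $n\to\infty$ in (17). The part of the integral coming from $f_0$ tends to zero by dominated convergence.

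For $h/2<|y|\le(2L-1)h$, piecewise linearity and the symmetry of $K$ give $|b|\le f/L\le A/2$. On this set $A\ge c_nL^{-3/2}$, whereas $f_n'$ has standard deviation $O(c_nL/\sqrt n)$. So this part also tends to zero. The two remaining ends of the trapezoid contribute at most $8hc_n/L$.

Now let $L=L_n\to\infty$ sufficiently slowly. Then $n\operatorname{Var}R=o(hc_n)$ and $\|f-f_0\|_1+\|A\|_1\to0$. By Lemma 2, the integral over $H$ has variance of order $hc_n/n$, and the standardized $\bar J$ converges to $Y_1$ in $d_W$. Lemma 3 now supplies members of $O_m$ arbitrarily close to $f_0$. □

The other cases share the following set-up. We choose a bounded continuous density $f_0$ that is constant and positive near 0. Let $\mathcal D$ consist of the densities $f=f_0+w$ that are positive on $\{f_0>0\}$ and have $w\in C_c^\infty(\{f_0>0\}\setminus\{0\})$. We use the norm $\|\cdot\|_*=\|\cdot\|_1+\|\cdot\|_\infty$, to which the $\mathcal H^\beta$ norm is added in Case 4. By Baire's theorem in the closure of $\mathcal D$, it suffices to approximate each $f\in\mathcal D$ by members of $O_m\cap\mathcal D$.

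In Cases 2 and 3, it is enough to find $g\in O_m$ with $|g-f|\le f/2$ and $\|g-f\|_*$ small. Indeed, restrict $g-f$ to a large compact subset of $\{f_0>0\}\setminus\{0\}$, mollify it, and correct its integral with a fixed bump. The perturbation changes arbitrarily little in $L_1\cap L_p$ and stays small in $\|\cdot\|_*$. Since $O_m$ is open, we obtain a member of $O_m\cap\mathcal D$.

**Case 2. Necessity in Theorem 2(b).** Suppose that $nh/\log n$ is unbounded. We work along a subsequence on which $h_n\le1$ and the numbers

$$\delta_n=\sqrt{h_n}+\Big(\frac{\log n}{nh_n}\Big)^{1/4}$$

are summable. Summing along it, put

$$\varphi(t)=\sum_n\delta_n\min(1,t/h_n),\qquad f_0(y)=c\,\varphi\big((2-|y|)_+\big),$$

where $c$ makes $f_0$ a density. The function $\varphi$ is continuous, concave and constant on $[1,\infty)$. It satisfies $\varphi(0)=0$ and $\varphi(h_n)\ge\delta_n$.

For $f\in\mathcal D$ take

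$$\epsilon=\tfrac12c\,\varphi(10h),\qquad A(y)=\epsilon\,1\{h/2<|y|\le2-10h\}.$$

Then $\epsilon\to0$, and $A\le f/2$ for large $n$. By concavity, the Lipschitz constant of $\varphi$ on $[9h,\infty)$ is at most $\varphi(9h)/(9h)$. So on $\{A>0\}$ we have $|b|\le\epsilon/9+O(h)\le\epsilon/4$.

Since $nh\epsilon^2/\log n\to\infty$, Bernstein's inequality gives $\Pr\{u^*\ge A\}\le n^{-2}$ on this set. By (17),

$$n\operatorname{Var}R\le n^{-2}+P(\{|y|>2-11h\})=o(h).$$

Lemma 2 with $c_n=f(0)$ shows that the standardized $\bar J$ converges to $Y_1$. Lemma 3 completes the proof of Theorem 2. □

**Case 3. Theorem 4(b).** Take $f_0$ smooth, positive, and proportional to $e^{-|y|}$ for large $|y|$. For $f\in\mathcal D$ we have $K_h*f\le Cf$. We also have $|b|\le Ch^2f\le C\sigma f$, because $a\ge1/5$. Hence

$$E(u^*)^2\le C(\sigma^2f+\sigma^4),\qquad E(u^*)^r\le C_r\sigma^r\quad(r>0).$$

The assumption on $p$ says that $\sigma^{2|p-2|}=o(h)$. Fix a small $\epsilon>0$.

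If $1<p<2$, take $A=\epsilon f1_{H^c}$. For $u\ge0$ we have $\Psi'(u,A)\le C\min(uA^{p-2},u^{p-1})$. By (17),

$$n\operatorname{Var}R\le C\sigma^2\int_{\{f\ge\sigma^2\}}f^{2p-2}+C\int_{\{f<\sigma^2\}}f=O(\sigma^2)=o(h\sigma^{2p-2}).$$

The integral over $H$ equals $h\sigma^pf(0)^{p/2}\int|W_n|^p$. By Lemma 2, $n$ times its variance is of order $h\sigma^{2p-2}$.

If $p>2$, take $A=\epsilon1_H$. Then (17) gives $n\operatorname{Var}R=O(\sigma^{2p-2})=o(h\sigma^2)$. On $H$ we use the expansion

$$\Psi(u,\epsilon)=\epsilon^p+\tfrac12p(p-1)\epsilon^{p-2}u^2+O(|u|^3+|u|^{p+3}).$$

The integral over $H$ is therefore a constant plus a fixed positive multiple of $h\sigma^2\int W_n^2$, up to an error $O(h\sigma^3)$ in root mean square. So $n$ times its variance is of order $h\sigma^2$.

In both cases the standardized $\bar J$ converges to $Y_p$. Apply Lemma 3 and let $\epsilon\to0$. □

**Case 4. Theorem 3(b).** Here the Hölder condition limits the frequency of the oscillation, so we cannot use Lemma 3. Take $f_0$ supported on $[-2,2]$, smooth and positive inside, and proportional to $(2-|y|)^\beta$ near the endpoints. Then $f_0\in\mathcal H^\beta$. Fix $f\in\mathcal D$ and put

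$$\nu=h^{-1-\delta},\qquad\epsilon=h^{\beta+3\delta},\qquad\rho=h^{1-4\delta/(2-\beta)}.$$

We choose $\delta>0$ so small that

$$nh^{1+\gamma}\epsilon^2=nh^{\kappa+6\delta}\to\infty,\qquad\rho^{1+\beta}=o(h). \tag{18}$$

Let $\chi_0$ and $\chi_1$ be smooth functions with values in $[0,1]$. We require that $\chi_0$ vanish exactly on $[-1/2,1/2]$ and equal 1 outside $[-1,1]$. We require that $\chi_1=0$ on $(-\infty,1]$ and $\chi_1=1$ on $[2,\infty)$. Define

$$\chi(y)=\chi_0(y/h)\,\chi_1\big((2-|y|)/\rho\big),\qquad s(y)=\operatorname{sgn}\sin\nu y,$$

$$w_0(y)=\chi(y)\big(b(y)\cos2\nu y-\epsilon\,s(y)|\sin\nu y|^\gamma\big).$$

On the support of $\chi$ we have

$$|b^{(j)}|\le C_jh^2\rho^{\beta-2-j}=o(\epsilon h^{-j}),\qquad|\chi^{(j)}|\le C_jh^{-j}.$$

Hence $\|w_0\|_*=O(\epsilon\nu^\beta)=O(h^\delta)$. Also $|w_0|\le f/4$ for large $n$, because $\epsilon=o(\rho^\beta)$.

The oscillating factors are periodic with mean zero. Since $K$ is smooth, we may integrate by parts against their periodic primitives as often as we like, gaining a factor $(\nu h)^{-1}=h^\delta$ each time. Thus

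$$\|K_h*w_0\|_\infty+\|K_h*s\|_\infty+\Big|\int w_0\Big|=O(n^{-2}). \tag{19}$$

Subtract from $w_0$ an $O(n^{-2})$ multiple of a fixed smooth bump supported in $(1/2,1)$, so as to obtain a function $w$ with integral zero. Then $g=f+w$ is a density. Its bias is

$$b_g=K_h*g-g=b-w_0+O(n^{-2}).$$

Where $\chi=1$, we have $b-w_0=2b\sin^2\nu y+\epsilon s|\sin\nu y|^\gamma$. Near the origin $b=0$. Therefore $b_g=O(n^{-2})$ on $H$, and

$$s\,b_g\ge\tfrac12\epsilon\chi\,|\sin\nu y|^\gamma-O(n^{-2})\qquad\text{for }|y|\le2-2\rho. \tag{20}$$

Now sample from $g$, and put

$$R=\int_{H^c}|f_n-g|,\qquad q(y)=\Pr\big\{s(y)(f_n'(y)-g(y))\le\|K\|_\infty\sigma^2\big\}.$$

Outside the event that defines $q(y)$, adding an observation at $x$ changes $|f_n'(y)-g(y)|$ by exactly $s(y)K_h(y-x)/n$. Fact 2 and Minkowski's inequality give

$$n\operatorname{Var}R\le\int g\,\Big(|K_h*(s1_{H^c})|+2K_h*(\sqrt q\,1_{H^c})\Big)^2. \tag{21}$$

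By (20) and Bernstein's inequality, for $|y|\le2-2\rho$,

$$\sqrt{q(y)}\le C\exp\big(-c\,nh\epsilon^2\chi(y)^2|\sin\nu y|^{2\gamma}\big).$$

We split the integral in (21) into three regions.

- For $2h\le|x|\le2-3\rho$, average the last bound over the periods and use (19). The squared bracket is at most $C(nh\epsilon^2)^{-1/\gamma}+Cn^{-4}$, which is $o(h)$ by (18).
- For $|x|<2h$, the bracket tends to zero uniformly. Indeed $K_h*(s1_H)=O(h^\delta)$, $nh\epsilon^2\to\infty$, and $\chi_0>0$ outside $[-1/2,1/2]$. This region contributes $o(h)$.
- For $|x|>2-3\rho$, the bracket is bounded and the region has probability $O(\rho^{1+\beta})=o(h)$.

So $n\operatorname{Var}R=o(h)$. Lemma 2 with $c_n=f(0)$ shows that $g\in O_m$ for large $n$. The function $w$ has compact support in $(-2,2)\setminus\{0\}$, and mollification does not increase $\|w\|_*$. A sufficiently fine mollification therefore gives a member of $O_m\cap\mathcal D$ within $O(h^\delta)$ of $f$. This completes the proof of Theorem 3. □

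## 3. Connections to known limit theorems

### 3.1. Connection to results of Giné, Mason and Zaitsev

If $g=Ef_n$, then $m_n=0$ and (3) reduces to

$$v_n\to v(K)=\int_{-1}^1\operatorname{cov}(|W(0)|,|W(u)|)\,du.$$

So Corollary 1 contains (1), with the condition $nh^2\to\infty$ weakened to $nh\to\infty$. We do not treat the process version, indexed by kernels, that Giné, Mason and Zaitsev also prove.

Zaitsev (2003) estimated the rate in (1) in terms of auxiliary sets on which $f$ is regular. The bound (2), which compares with the normal law of the exact variance, depends on $f$ only through $\omega$ and $v_n$, and it allows an arbitrary bias. For bounded $f$ it is $O(\sqrt h+n^{-1/4})$.

The term $\sqrt\omega$ in (2) cannot be improved. The densities built in Case 2 of Section 2.3 have $v_n\asymp\omega\asymp h$, while $T_n/\sqrt{v_n}$ is close to $Y_1$.

### 3.2. Connection to results of Csörgő, Horváth and Hall

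Csörgő and Horváth (1988) and Horváth (1991) proved central limit theorems for $L_p$ errors under regularity conditions on the density. Hall (1984) treated $p=2$ for twice differentiable densities, and Berlinet, Devroye and Györfi (1995) treated the $L_1$ error of the histogram.

Theorem 2 shows that for $p=1$ some condition on $f$ is unavoidable, in contrast with (1). Theorem 3 locates the necessary Hölder order for smooth kernels. Theorem 4 shows that boundedness of $f$ is enough for $p=2$ at every polynomial bandwidth, and for a range of neighboring $p$. We are not aware of earlier examples of a non-normal limit for the global error at a fixed bounded density.

### 3.3. Methods and remaining cases

Poissonization was brought into this subject by Horváth (1991) and by Beirlant and Mason (1995). Removing it by subtracting the mean cost of one added point is an idea of Kesten and Lee (1996) and Penrose and Yukich (2001). What we add are the bounds (6) and (9), which remain effective when each point interacts with many others and the variance is of smaller order than $n$. The change of measure behind (12) goes back to Chapman and Robbins (1951). Perturbations too fine for the sample to resolve were used by Devroye (1983) to prove slow rates of convergence.

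Several cases remain open. We have not settled the boundary cases $a\kappa=1$ and $|p-2|=a/(1-a)$, nor the range $a<1/5$ in Theorem 4(b). The sharpness of the exponent $\kappa$ is proved only for $C^\infty$ kernels. Theorems 2–4 are one-dimensional, and their non-normal limits are obtained along subsequences.
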